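# Robust Solution Sets of Continuous-Time Linear Programming Problems with Piecewise Rational Data: Characterization and Noncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which sets occur as sets of robust solutions of a continuous-time linear programming problem with interval uncertainty, when the data are piecewise rational functions with integer coefficients. We assume nonnegative matrices and right-hand sides, together with Levinson's positivity condition. We characterize the sets of $[0,1]$-valued functions obtained by restricting the first component of the robust solutions to the unit time interval. They are exactly the nonempty sets cut out by a computable sequence of linear inequalities. One variable, two constraints and an arbitrarily small uncertainty in the kernel suffice to produce every such set, whereas piecewise polynomial kernels do not suffice. It follows that some problems have no computable robust solution, and that no algorithm approaches their solution sets at a computable rate, even weakly. A second construction gives the same failure with constant nonnegative integer data.

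**Keywords:** computability; continuous-time linear programming problems; robust counterpart; time-dependent matrices; weak convergence

**MSC:** 90C05; 90C17; 03D78

## 1. Introduction

Continuous-time linear programming goes back to Bellman [1], and its duality theory to Tyndall [2] and Levinson [3]. Wu treated interval uncertainty, first for constant matrices [4] and then for time-dependent matrices [5]. The latter paper contains two convergence results. Its Theorem 1 bounds the error in the optimal value by an explicit formula. Its Theorem 3 states that a subsequence of the approximate solutions converges weakly to a robust solution, but gives neither a rate nor a description of the limit.

This raises a question. If the data are given by finitely many simple formulas, what can the robust solutions be, and can their approximation be given an error bound?

For some subclasses, simple data give simple solutions. Pullan [6] obtained piecewise analytic solutions of separated problems. Weiss [7] and Shindin and Weiss [8] developed simplex-type algorithms for separated problems and a related constant-coefficient class.

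The closest negative results are of two kinds. Lee et al. [9] and Chernov and Chernov [10] showed that optimizers of finite linear programs cannot be computed uniformly from computable real coefficients. Boche et al. [11] found convex problems with computable constraint functions and noncomputable optimizers. In these results the computation is hidden in the data. For rational data, Fijalkow et al. [12] proved that discrete-time linear reachability is undecidable with nonconvex control sets. Gamarnik and Katz [13] simulated counter machines by reflected fluid paths. Both use nonconvex conditions and unbounded time. Dantam and Pouly [14] gave decidability and hardness results for continuous-time linear reachability. We know of no earlier characterization of solution sets, and no earlier noncomputability theorem, for continuous-time linear programs with finitely described rational data.

This paper proves both, under assumption (A) below. For piecewise rational data, Theorem 1 determines all sets of $[0,1]$-valued functions that arise as the first components of the robust solutions on $[0,1]$. In form it resembles Hochman's simulation theorem in symbolic dynamics [15], where finitely many local rules reproduce every effectively given system. Theorems 2 and 3 give problems for which the weak convergence in [5] has no computable rate and no other algorithm can supply one. The problem in Theorem 3 has constant integer data.

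We borrow three ideas: the coding of a Turing tape by the digits of real numbers, as in Moore [16]; the simulation of machines by piecewise linear recurrences, as in Siegelmann and Sontag [17]; and Fuller's chattering phenomenon (see Marchal [18] and Zelikin and Borisov [19]).

Section 2 formulates the problem and derives a necessary condition. Section 3 compresses infinitely many inequalities into a finite functional system. Section 4 proves the characterization, and Section 5 applies it to approximate solutions. Section 6 treats constant matrices.

## 2. Robust Problems with Piecewise Rational Data

For $T\ge1$ and $p\times q$ matrices $B$ and $K$, consider

$$
\max\int_0^T a(t)^\top z(t)\,dt\quad\text{subject to}\quad B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds,\quad z(t)\ge0, \tag{1}
$$

where $z\in L^2$. Suppose that every entry of the data may deviate pointwise from its nominal value by at most $\delta$ times a given nonnegative function. By [5] (Section 2), the robust counterpart is problem (1) with

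$$
a=a^{(0)}-\delta\widehat a,\qquad c=c^{(0)}-\delta\widehat c,\qquad B=B^{(0)}+\delta\widehat B,\qquad K=K^{(0)}-\delta\widehat K .
$$

Its optimal solutions are the *robust solutions*. The data are bounded, and we assume the following.

**(A)** We have $B,K,c\ge0$. No column of $B(t)$ vanishes, and every nonzero entry of $B(t)$ is at least a constant $\sigma>0$.

These are the positivity conditions of [5], together with $c\ge0$, which guarantees feasibility. We identify functions that agree a.e. This is harmless, since setting $z=0$ on an exceptional null set makes the constraints hold everywhere.

By (A) and Gronwall's inequality, the feasible set is bounded in $L^\infty$. It is also closed and convex. Hence the set $Z^*$ of optimal solutions is nonempty, convex and weakly compact.

The data are *piecewise rational* if $[0,T]$ has a finite partition with rational endpoints such that the following holds. On each open cell, or product of two cells, every entry is a quotient of integer polynomials whose denominator has no zero on the closure.

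Let $\mathcal X$ be the set of measurable functions $f:[0,1]\to[0,1]$. A *test function* is a step function on $[0,1]$ with rational values and dyadic breakpoints.

**Definition 1.** The *trace set* of (1) is $\{z_1|_{[0,1]}:z\in Z^*\}$. A set $\mathcal C\subseteq\mathcal X$ is *effectively presented* if an algorithm lists test functions $g_m$ and rationals $b_m$ such that

$$
\mathcal C=\Big\{f\in\mathcal X:\int_0^1g_mf\,dt\le b_m\ \text{ for all }m\ge0\Big\}. \tag{2}
$$

For a test function $g$, let $V(g)$ be the optimal value of (1) after $\int_0^1gz_1\,dt$ is added to the objective. We need a variant of the error estimate in [5].

**Lemma 1.** *Fix piecewise rational data satisfying (A). There is an algorithm that computes $V(g)$ from $g$ to any prescribed accuracy.*

**Proof.** Take a rational partition of mesh at most $1/n$ containing all breakpoints of the data and of $g$. Freeze $a,c,B$ at the cell midpoints. Freeze $K(t,s)$ likewise when the cell of $s$ precedes that of $t$, and replace it by zero otherwise. The frozen problem satisfies (A) with the same bounds. Averaging over cells reduces it to a finite linear program with rational data. A feasible solution of either problem violates the constraints of the other by at most $\epsilon=C/n$.

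Suppose that $z\ge0$ has violation at most $\epsilon$. Let $\kappa$ bound the row sums of $K$, and put

$$
\eta(t)=\frac{\epsilon}{\sigma}e^{\kappa t/\sigma},\qquad \tilde z_j=(z_j-\eta)_+ .
$$

In row $i$, either $(B\tilde z)_i=0$ or $(B\tilde z)_i\le(Bz)_i-\sigma\eta$. Since $\sigma\eta=\epsilon+\kappa\int_0^t\eta$, the function $\tilde z$ satisfies the row in both cases. The two optimal values therefore differ by at most $C'(1+\|g\|_\infty)/n$, where the integer $C'$ depends only on the fixed data. □

**Proposition 1.** *For piecewise rational data satisfying (A), a trace set contained in $\mathcal X$ is nonempty and effectively presented.*

**Proof.** We claim that

$$
\max_{z\in Z^*}\int_0^1gz_1\,dt=\inf_{k\ge1}k\big(V(g/k)-V(0)\big). \tag{3}
$$

Every term on the right is at least the left side. If $z^k$ attains $V(g/k)$, the $k$th term is at most $\int_0^1gz_1^k\,dt$. Every weak cluster point of $(z^k)$ lies in $Z^*$, which proves (3).

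By (3) and Lemma 1, an algorithm can list all pairs $(g,b)$, with $b$ rational, for which the left side of (3) is less than $b$. These inequalities cut out the trace set, by the separation theorem and the density of test functions in $L^2$. □

## 3. Linear Functional Systems

To prove the converse, we replace the infinitely many inequalities in (2) by finitely many relations.

**Definition 2.** A *system* has finitely many unknown measurable functions $f_1,\dots,f_N$ on $[0,1]$, each with values in a given compact rational interval. It has finitely many relations of the form

$$
\gamma+\sum_j\alpha_jf_{i_j}(\varphi_j(t))+\sum_j\alpha_j'\int_0^tf_j(s)\,ds\le0\quad\text{or}\quad=0,\qquad\text{for a.e. }t\in I. \tag{4}
$$

Here $I\subseteq[0,1]$ is a closed rational interval, and the coefficients are rational. Each $\varphi_j:I\to[0,1]$ is a nonconstant linear fractional map with integer coefficients. The system is *autonomous* if always $I=[0,1]$ and $\varphi_j(t)=t$.

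By adding bounded slack functions and rescaling, we can *normalize* a system so that all relations are equations and all unknowns range over $\mathcal X$. Multiples of $t$ created by rescaling are integrals of an additional unknown equal to 1. Normalization preserves autonomy and leaves unchanged any unknown that already ranges over $\mathcal X$.

For a binary word $u$, let $[u]$ be the dyadic interval of numbers $0.u\omega$, where $\omega$ is an infinite binary word.

**Lemma 2.** *Suppose that an algorithm lists triples $(u_k,v_k,j_k)$, where $u_k,v_k$ are binary words, $j_k\in\{1,\dots,5\}$, and the intervals $[u_k]$ partition $[0,1]$ up to a null set. Then there is a system, with $[-1,1]$-valued functions $F,h_1,\dots,h_5$ among its unknowns, that is solvable for every choice of $h_1,\dots,h_5$ and whose solutions all satisfy*

$$
F(0.u_k\omega)=h_{j_k}(0.v_k\omega)\qquad\text{for all }k\text{ and a.e. }\omega. \tag{5}
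$$

**Proof.** Regard the binary digits of a nondyadic number $\tau>0$ as a two-sided tape, with the head on the units digit. There is a Turing machine with alphabet $\{0,1\}$, initial state $0$ and halting states $1,\dots,5$ that behaves as follows. Started on $\tau=0.u_k\omega$, it halts in state $j_k$ with $v_k\omega$ immediately to the right of the head.

Indeed, the machine keeps a finite work zone to the left of the unread input. Work symbols and two end markers are coded by blocks of bits, and the zone grows to the left as needed. The machine can read and remove the first input digit by shifting the zone one cell to the right. It can prepend a digit by shifting the zone one cell to the left. It searches the list for the prefix $u_k$, restores any surplus digits it has read, and prepends $v_k$.

An instruction that reads $b$ in state $i$, writes $b'$, moves, and enters state $i'$ sends $\tau$ to $2^{\pm1}(\tau-b+b')$. On $(0,\infty)$, introduce an unknown $\chi$ with values in $[0,1]$ and, for each state $i$, an unknown $f_i$ with values in $[-1,1]$. Impose

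$$
\begin{aligned}
&\chi=0\ \text{ on }(0,1),\qquad \chi(\tau+1)=1-\chi(\tau),\\
&\big|f_i(\tau)-f_{i'}\big(2^{\pm1}(\tau-b+b')\big)\big|\le2|\chi(\tau)-b|\qquad(\tau>b,\ \text{for each instruction}),\\
&f_j(\tau+1)=f_j(\tau),\qquad f_j=h_j\ \text{ on }(0,1)\qquad(1\le j\le5),\\
&f_0=F\ \text{ on }(0,1).
\end{aligned}
$$

The expression $|\chi-b|$ equals $\chi$ or $1-\chi$, so these relations are linear. The substitution $t=1/(1+\tau)$ turns the map $\tau\mapsto\alpha\tau+\gamma$ into

$$
t\mapsto\frac{t}{\alpha+(1+\gamma-\alpha)t}.
$$

The denominator is positive on each closed interval used above. The conditions linking $f_j$ to $h_j$ and $f_0$ to $F$ use the map $t\mapsto1/(1+t)$. Thus we have a system.

The first line forces $\chi(\tau)$ to be the units digit of $\tau$. The second then says exactly that $f_i(\tau)$ is unchanged by a step of the machine. Only countably many affine maps arise from finite runs, so almost every run avoids all exceptional null sets. This proves (5).

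Conversely, let the $h_j$ be given. Put $f_i(\tau)=h_j(\tau'-\lfloor\tau'\rfloor)$ if the run from $(i,\tau)$ halts at $(j,\tau')$, and put $f_i(\tau)=0$ if it never halts. A halting run inspects finitely many digits, so these functions are measurable. With $F=f_0|_{(0,1)}$, they satisfy all the relations. □

**Proposition 2.** *Every effectively presented set is the set of first components of the solutions of a system.*

**Proof.** Let $f\in\mathcal X$ be the first unknown, and impose $(h_1,\dots,h_5)=(f,-f,1,-1,0)$. After clearing denominators, a positive multiple of $\int_0^1g_mf\,dt-b_m$ is a finite sum of averages of the $h_j$ over dyadic intervals, with repetitions allowed. Pad this sum with averages of $h_5$ until its number of terms is a power of two.

Divide $I_m=(2^{-2m-2},2^{-2m-1})$ into that many equal dyadic intervals. If a term is the average of $h_j$ over $[v]$, assign it its own piece $[u]$ and list $(u,v,j)$. Assign the label 5 to the intervals $(2^{-2m-1},2^{-2m})$. Lemma 2 gives an unknown $F$ that vanishes outside $\bigcup_mI_m$ and for which $\int_{I_m}F$ is a positive multiple of $\int_0^1g_mf\,dt-b_m$.

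Add unknowns $\theta,y\in\mathcal X$ and the relations

$$
\theta=0\ \text{ on }[\tfrac12,1],\qquad \theta(t/2)=1-\theta(t),\qquad \Big|\int_0^t(F+y)\,ds\Big|\le2\theta(t).
$$

The first two force $\theta$ to be the indicator of $\bigcup_mI_m$. The third forces the primitive of $F+y$ to vanish at both ends of every $I_m$. Hence $\int_{I_m}F\le0$ for all $m$, that is, $f\in\mathcal C$.

Conversely, if $f\in\mathcal C$, let $y$ be minus the average of $F$ on each $I_m$, and zero elsewhere. All the relations then hold. □

## 4. Characterization of Robust Solution Sets

**Proposition 3.** *Consider a solvable normalized system. There is an uncertain problem with $q=1$, $p=2$ and $B=(1,1)^\top$ that has the following properties.*

(i) *The nominal data are integer-valued step functions. Only $K$ is uncertain, $\widehat K$ is piecewise rational, and (A) holds for $0\le\delta\le1$.*

(ii) *For $\delta=0$, the trace set is $\mathcal X$. For $0<\delta\le1$, it is the set of first components of the solutions of the system.*

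**Proof.** Adjoin the complement $1-f_j$ of each unknown. Let the resulting system have $N$ unknowns and $L$ equations. Store the unknowns in one function by $z(j-1+t)=f_j(t)$, and put $S=\int_0^Nz$. Every solution has $S=N/2$.

Write the $e$th equation as $R_e=0$ on $I_e=[t_0,t_1]$. For $y\in(N+e-1,N+e)$ we have

$$
\int_{I_e}\frac{R_e(t)}{(y+t)^2}\,dt=\gamma_e(y)+\int_0^Nk_e(y,s)z(s)\,ds \tag{6}
$$

with $\gamma_e$ and $k_e$ piecewise rational. To see this, consider the terms in (4), ignoring the integer shift of $s$.

- A term $f(\varphi(t))$ contributes the kernel $|\psi'(s)|/(y+\psi(s))^2$ on $\varphi(I_e)$, where $\psi=\varphi^{-1}$.
- A term $\int_0^tf$ contributes $(y+\max\{s,t_0\})^{-1}-(y+t_1)^{-1}$ for $s<t_1$.

None of these kernels has a pole on its closed cells.

The left side of (6) is analytic for $y>0$. If it vanishes a.e. on an interval, it vanishes identically. Its expansion at infinity then shows that all moments of $R_e$ are zero, so $R_e=0$ a.e.

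On the $e$th strip, define $k(y,s)=k_e(y,s)+2\gamma_e(y)/N$. Multiply $k$ by a positive rational so that $|k|\le1$, and put $\varrho(y)=\int_0^Nk(y,s)z(s)\,ds$. A function $z:[0,N]\to[0,1]$ then represents a solution if and only if

$$
S=N/2\quad\text{and}\quad\varrho=0\ \text{ a.e. on }(N,N+L). \tag{7}
$$

Let $T=N+L+1$. Both $K^{(0)}(t,s)$ and $\widehat K(t,s)$ are zero for $s>N$. The remaining data are given in Table 1.

**Table 1.** Data of the uncertain problem.

| $t$ | $a$ | $c^\top$ | $K^{(0)}(t,s)^\top$, $s<N$ | $\widehat K(t,s)^\top$, $s<N$ |
|---|---|---|---|---|
| $(0,N)$ | $-4L$ | $(1,1)$ | $(0,0)$ | $(0,0)$ |
| $(N,N+L)$ | $1$ | $(0,0)$ | $(2,2)$ | $(1+k,\,1-k)$ |
| $(N+L,T)$ | $1$ | $(0,2LN)$ | $(4L,0)$ | $(0,0)$ |

Part (i) is immediate. On the three time intervals, the robust constraints are respectively

$$
z\le1,\qquad z\le(2-\delta)S-\delta|\varrho|,\qquad z\le\min\{4LS,2LN\}.
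$$

An optimal solution attains the last two bounds. Its objective value is therefore

$$
LN\Big(1-\frac\delta2\Big)-\delta L\Big(S-\frac N2\Big)-2L\Big|S-\frac N2\Big|-\delta\int_N^{N+L}|\varrho|\,dy .
$$

For $0<\delta\le1$, this is at most $LN(1-\delta/2)$, with equality exactly under (7). For $\delta=0$, the maximum is attained exactly when $S=N/2$. Since $N\ge2$, that condition places no restriction on $z|_{[0,1]}$. □

**Theorem 1.** *For $\mathcal C\subseteq\mathcal X$, the following are equivalent.*

(i) *The set $\mathcal C$ is nonempty and effectively presented.*

(ii) *The set $\mathcal C$ is the trace set of a problem (1) with piecewise rational data satisfying (A).*

(iii) *There is an uncertain problem with $q=1$, $p=2$, $B=(1,1)^\top$ and the properties in Proposition 3(i), whose trace set is $\mathcal X$ for $\delta=0$ and $\mathcal C$ for every $\delta\in(0,1]$.*

**Proof.** Propositions 2 and 3 show that (i) implies (iii). Taking $\delta=1$ shows that (iii) implies (ii). Proposition 1 shows that (ii) implies (i). □

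For example, $\{f\}$ is effectively presented whenever $f\in\mathcal X$ and its integrals against test functions can be computed. Thus all robust solutions can be forced to equal, on $[0,1]$, a rescaled Weierstrass function or the indicator of the Smith–Volterra–Cantor set.

The next result shows that the time dependence of the kernel is essential.

**Proposition 4.** *The effectively presented set*

$$
\mathcal C_0=\{f\in\mathcal X:f(t+\tfrac12)=f(t)\text{ for a.e. }t<\tfrac12\}
$$

*is not the trace set of any problem satisfying (A) with piecewise polynomial $K$, whatever $p$ and $q$ are.*

**Proof.** Suppose otherwise. The restriction of $z$ to $[0,\frac12]$ affects the later constraints only through a vector $\Lambda z\in\mathbb R^d$ of finitely many moments. Choose $d+2$ optimal solutions with affinely independent traces. An affine dependence among their moment vectors gives two convex combinations $z,z'\in Z^*$ with $\Lambda z=\Lambda z'$ and different traces.

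Exchanging their parts after time $\frac12$ gives two feasible solutions. Their objective values sum to twice the optimum, so both are optimal. Their traces do not belong to $\mathcal C_0$, a contradiction. □

## 5. Convergence of Approximate Solutions

The norm $\|z\|_*=\max_{j,t}|\int_0^tz_j\,ds|$ metrizes weak convergence on bounded subsets of $L^2$. By weak compactness, every feasible maximizing sequence satisfies $\operatorname{dist}_*(z^{(n)},Z^*)\to0$.

**Definition 3.** A set $Z$ is *effectively approachable* if an algorithm produces step functions $z^{(n)}$ with rational breakpoints and values, and rationals $r_n\to0$, such that $\operatorname{dist}_*(z^{(n)},Z)\le r_n$ for all large $n$. A function $z$ is *computable* if $\{z\}$ is effectively approachable.

The $z^{(n)}$ need not be feasible and need not converge. A set that is not effectively approachable contains no computable function.

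Fix disjoint computably enumerable sets $S_0,S_1\subseteq\mathbb N$ such that no decidable set contains $S_1$ and avoids $S_0$. Their existence is a classical theorem of Kleene; see [20].

**Lemma 3.** *Let rational intervals $J_m$ and rationals $d_m>0$ be computable from $m$. Suppose that every $z\in Z$ satisfies $\int_{J_m}z_1=i\,d_m$ whenever $m\in S_i$, for $i=0,1$. Then $Z$ is not effectively approachable.*

**Proof.** Suppose that the bound in Definition 3 holds for $n\ge n_0$. Given $m$, search for $n\ge n_0$ with $r_n<d_m/4$. For some $z\in Z$, the integrals of $z_1^{(n)}$ and $z_1$ over $J_m$ differ by less than $d_m/2$. The decidable test $\int_{J_m}z_1^{(n)}>d_m/2$ therefore separates $S_1$ from $S_0$, a contradiction. □

**Theorem 2.** *There is an uncertain problem as in Theorem 1(iii) whose set of robust solutions is not effectively approachable for any $\delta\in(0,1]$. In particular, none of these robust solutions is computable.*

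**Proof.** Let $J_m=(2^{-m-1},2^{-m})$. The inequalities $\int_{J_m}f\le0$ for $m\in S_0$ and $\int_{J_m}f\ge|J_m|$ for $m\in S_1$ define a nonempty effectively presented set. Apply Theorem 1, and then Lemma 3 with $d_m=|J_m|$. □

**Remark 1.** For rational $\delta$ and rational partitions, the discretization problems in [5] have real algebraic coefficients and can be solved exactly. After rounding, the output of any such solver is a sequence of the kind allowed in Definition 3. For the problem in Theorem 2, its distance to $Z^*$ therefore has no computable bound tending to zero. The same holds along every computable subsequence.

## 6. Problems with Constant Matrices

By Proposition 4, Theorem 1 fails for constant matrices. We show that the noncomputability in Theorem 2 nevertheless persists. A chattering control divides $[0,1]$ into infinitely many blocks, and a second one divides each block into infinitely many steps. The $m$th block runs a machine on input $m$.

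**Lemma 4.** *For every solvable normalized autonomous system, there is a problem (1) with $T=1$ and constant nonnegative integer data satisfying (A) whose optimal value is $\frac12$. Its optimal solutions are exactly the functions $(f,\mathbf 1-f,t)$, where $f$ solves the system.*

**Proof.** Write the system as $R(t):=Ef(t)+E'\int_0^tf-\gamma=0$ with integer coefficients and $N$ unknowns. Use nonnegative variables $z=(f,\bar f,\theta)$, and put $\Sigma=\sum_j(f_j+\bar f_j)$. Maximize $\int_0^1\theta$ subject to

$$
f_j+\bar f_j\le1,\qquad N\theta\le\int_0^t\Sigma,\qquad \pm R_i\le M\Big(N-\Sigma+\int_0^t\Sigma-N\theta\Big).
$$

If the integer $M$ bounds all entries of $E,E',\gamma$ in absolute value, these constraints have the form (1) and satisfy (A).

Feasibility gives $\theta\le t$. The value $\frac12$ is attained exactly when $\theta=t$. This forces $\Sigma=N$, and then $R=0$. Conversely, every solution $f$ gives the feasible point $(f,\mathbf 1-f,t)$. □

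Define $x^*$ on $[0,1]$ by $x^*(0)=0$ and

$$
x^*(r)=\tfrac12\big(r-\tfrac25\big)\big(r-\tfrac1{10}\big)\ \text{ on }[\tfrac17,1],\qquad x^*(r/7)=-x^*(r)/49 .
$$

The values and first derivatives match at $\frac17$. Put $y^*=(x^*)'$ and $u^*=(y^*)'$. Then $y^*(r)=r-\frac14$ on $[\frac17,1]$, and $u^*=(-1)^k$ on $(7^{-k-1},7^{-k})$.

On $[\frac17,1]$ we have

$$
\tfrac34r-y^*=\tfrac14(1-r),\qquad \tfrac34r+y^*=\tfrac74\big(r-\tfrac17\big). \tag{8}
$$

By scaling, $\frac34r-y^*$ vanishes at the nodes $7^{-k}$ with $k$ even and is at least one quarter of the distance to them. The function $\frac34r+y^*$ has the same property for odd $k$.

**Lemma 5.** *There are positive rationals $\mu,\Gamma$ such that, for every $\ell>0$, the conditions*

$$
|x''|\le1,\qquad x(\ell)=\tfrac{27}{100}\ell^2,\qquad x'(\ell)=\tfrac34\ell,\qquad \int_0^\ell\big(r|x|+\mu r^2|x'|\big)dr\le\Gamma\ell^4 \tag{9}
$$

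*have the unique solution $x(r)=\ell^2x^*(r/\ell)$ in $W^{2,\infty}(0,\ell)$.*

**Proof.** By scaling, assume $\ell=1$. Put

$$
P_1(r)=\int_0^r(r-s)\,s\operatorname{sgn}x^*(s)\,ds,\qquad P_2(r)=\int_0^rs^2\operatorname{sgn}y^*(s)\,ds .
$$

Summing geometric series gives

$$
P_1'(1)=\frac{429}{1250}>\frac13,\qquad P_1(1)=\frac{429}{1250}-\frac{1563}{5375},\qquad P_2(1)=\frac{3555}{11008}.
$$

Let $\mu=P_1(1)/P_2(1)$, which lies in $(0,\frac13)$, and let $P=P_1-\mu P_2$. Since $P(r/7)=-P(r)/343$, we have $P(1)=P(\frac17)=0$.

On $(\frac17,\frac25)$,

$$
P_1'(r)=-\frac{P_1'(1)}{49}-\frac12\Big(r^2-\frac1{49}\Big)<-\frac{r^2}3,
$$

so $P'<0$ a.e. there. On $(\frac25,1)$ we have $P''=(1-2\mu)r>0$. Hence $P<0$ on $(\frac17,1)$, and scaling gives $Pu^*<0$ a.e.

Denote the integral in (9) by $\Psi(x)$, and let $\Gamma=\Psi(x^*)$. This is the sum of a rational geometric series. If $x$ satisfies the first three conditions in (9), convexity and integration by parts give

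$$
\Psi(x)-\Gamma\ge\int_0^1P\,(x''-u^*)\,dr=\int_0^1|P|\,|x''-u^*|\,dr .
$$

Thus $\Psi(x)\le\Gamma$ holds exactly when $x=x^*$. □

In an autonomous system, call an unknown a *state* if it is a prescribed rational number plus the integral of another unknown. States are Lipschitz, and polynomials with rational coefficients can be generated as states. Let $\Lambda$ and $g$ be affine expressions in the unknowns. The relation $\Lambda\le Mg$ will be used in two ways.

- **(G)** If $g$ is forced to vanish on a set $U$ and to be at least 1 a.e. elsewhere, the relation imposes $\Lambda\le0$ on $U$.
- **(N)** Suppose that $\Lambda$ and $g$ involve only states. If $g$ is forced to vanish on a set $D$ and to be at least $\frac14\operatorname{dist}(t,D)$, the relation imposes $\Lambda\le0$ on $D$.

These implications hold for every $M$. Conversely, the restricted inequality implies $\Lambda\le Mg$ once $M$ exceeds a bound for $\Lambda$ in (G), or four times its Lipschitz constant in (N). So when we use these rules, we need only check that the intended solutions have uniform bounds and that their states have uniform Lipschitz constants.

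Define the *blocks* $J_m=(7^{-2m-1},7^{-2m})$ for $m\ge0$. Their lengths are $\ell_m=\frac67\,49^{-m}$.

**Lemma 6.** *Let $\mathcal R=\{(\xi,\xi'):G\xi+H\xi'\le b\}$ be a bounded rational polyhedron. Let $W$ be the set of initial points of infinite sequences with $(\xi_k,\xi_{k+1})\in\mathcal R$ for all $k$. There is an autonomous system with a vector unknown $\Phi$ whose possible values are exactly*

$$
\Phi=\sum_m\ell_m\,\xi^{(m)}\mathbf 1_{J_m},\qquad \xi^{(m)}\in W .
$$

*On the blocks, $\Phi$ agrees with a vector $Q$ of states.*

**Proof.** The integral condition in (9) is equivalent to the existence of functions satisfying

$$
\begin{gathered}
\bar x\ge|x|,\qquad \bar y\ge|x'|,\qquad F_1'=-2\mu\bar y,\qquad F_2'=-F_1-\bar x,\qquad F_3'=-F_2,\\
F_1(\ell)=F_2(\ell)=0,\qquad F_3(\ell)=-\Gamma\ell^4,\qquad F_3\le0 .
\end{gathered} \tag{10}
$$

Indeed, $F_3$ is nonincreasing and $F_3(0)=\int_0^\ell(r\bar x+\mu r^2\bar y)\,dr-\Gamma\ell^4$.

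*The blocks.* Impose (9) in this form with $\ell=1$, using (N) with $g=1-t$. Prescribe the initial values belonging to $x^*$, $\bar x=|x^*|$ and $\bar y=|y^*|$; these are rational. By Lemma 5, we obtain unknowns forced to equal $y^*$ and $u^*$. Rule (G) with $g=1\mp u^*$ now imposes relations on or off the blocks. By (8), rule (N) imposes relations at their right endpoints.

*The steps.* Introduce a state $\rho$ with $\rho'=1$ on the blocks and $\rho=\frac67t$ at their right endpoints. On $J_m$, it runs from $0$ to $\ell_m$. Impose a second copy of (9) and (10) on the blocks, with $\ell$ replaced by $\frac67t$ in the endpoint conditions. Call its derivative functions $\tilde y$ and $\tilde u$. Lemma 5 forces

$$
\tilde y=\ell_m\,y^*(\rho/\ell_m),\qquad \tilde u=u^*(\rho/\ell_m)\qquad\text{on }J_m .
$$

Inside each block, we can therefore use (G) with $1\mp\tilde u$ and (N) with $\frac34\rho\mp\tilde y$. The resulting relations are restricted to the blocks by a further use of (G).

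*The sequences.* In $J_m$, consider the nodes $\rho_k=7^{-k}\ell_m$. For vectors $X,Y$ of states, impose

$$
\begin{aligned}
GX+7HY&\le\rho b\ \text{ at even nodes}, &\qquad Y'&=0\ \text{ where }\tilde u=1,\\
GY+7HX&\le\rho b\ \text{ at odd nodes}, & X'&=0\ \text{ where }\tilde u=-1 .
\end{aligned}
$$

Let $\xi_k$ be the value of $X/\rho$ at node $k$ for even $k$, and that of $Y/\rho$ for odd $k$. For even $k$, the vector $Y$ is constant between nodes $k+1$ and $k$. Hence $7Y=\rho_k\xi_{k+1}$ at node $k$, and the inequality there says that $(\xi_k,\xi_{k+1})\in\mathcal R$. The odd case is symmetric.

Finally, impose $Q'=0$ on the blocks and $Q=X$ at their right endpoints. Require $\Phi=Q$ on the blocks and $\Phi=0$ elsewhere. Then $\Phi$ has the stated form.

Conversely, choose an infinite sequence for each block. Between nodes $k+1$ and $k$, give the constant one of $X,Y$ the value $\rho_{k+1}\xi_{k+1}$. Put $X=\rho_0\xi_0$ at node $0$, and interpolate linearly elsewhere in the block. Since $\mathcal R$ is bounded, all states defined blockwise are uniformly Lipschitz and are $O(\ell_m)$ on $J_m$. The gap between $J_{m+1}$ and $J_m$ has length $\ell_m/7$. Linear interpolation across the gaps thus gives uniformly Lipschitz states with initial value zero. □

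**Lemma 7.** *There are a rational $d\times d$ matrix $A$, rational vectors $e,e'$ and indices $i_0,i_1$ with the following property. For every $m\ge0$, the orbit*

$$
v_0=e+49^{-m}e',\qquad v_{k+1}=(Av_k)_+ \tag{11}
$$

*stays in $[0,1]^d$. For $j=0,1$, its coordinate $i_j$ is always $0$ or $1$, and equals $1$ at some step exactly when $m\in S_j$.*

**Proof.** Every partial computable function is computed by a counter machine with increment and test-and-decrement instructions [21]. Choose a machine that, on input $m$, reaches its $j$th halting state exactly when $m\in S_j$. Let the halting states loop.

Represent the control state by indicator variables, and a counter value $n$ by $w=49^{-n}$. One instruction is carried out in four layers.

1. Compute the zero tests $o=(2w-1)_+\in\{0,1\}$.
2. From each state indicator $\iota$, compute the indicator $\pi$ of each outgoing transition. It is $\iota$, $(\iota+o-1)_+$ or $(\iota-o)_+$.
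3. For each transition and counter, compute $(\kappa w-49(1-\pi))_+$. Here $\kappa\in\{\frac1{49},1,49\}$ is the factor by which that transition changes $w$.
4. Sum over the transitions to obtain the new counters and state indicators.

Each layer also carries forward the constant 1 and any values needed later. All values lie in $[0,1]$, and each layer is the positive part of a linear image of the preceding layer. Arrange the layers cyclically in a block matrix $A$, and start with only the configuration layer nonzero. The halting indicators in that layer are the required coordinates. □

**Theorem 3.** *There is an uncertain problem with $T=1$ and constant nonnegative integer data $a^{(0)},c,B,K$ satisfying (A), in which only one objective coefficient is uncertain, with radius $\delta$. It has the following properties.*

(i) *The robust optimal value is $\frac12$ for all $\delta\ge0$. For $\delta=0$, some optimal solution is affine in $t$.*

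(ii) *For every $\delta>0$, the set of robust solutions is not effectively approachable. In particular, none of them is computable.*

**Proof.** We first describe (11) by complementary slackness. Choose a rational $\eta\in(0,\frac12]$ with $\eta\|A^\top\|_\infty\le\frac14$. Let

$$
\xi=(v,\lambda,\zeta,\beta)\in[0,1]^d\times[0,2]^d\times[0,2d]\times[0,1].
$$

For $\xi,\xi'$ in this box, define $\mathcal R$ by

$$
v'\ge Av,\qquad \lambda\le\mathbf 1+\eta A^\top\lambda',\qquad \zeta=\mathbf 1^\top v'+\eta\zeta',\qquad \beta'=\beta,\qquad v_{i_1}\le\beta\le1-v_{i_0}.
$$

Along an infinite sequence, put $\nu_k=\mathbf 1+\eta A^\top\lambda_{k+1}-\lambda_k\ge0$. Telescoping gives

$$
\Delta(\xi_0):=\zeta_0-\lambda_0^\top Av_0=\sum_{k\ge0}\eta^k\big[\lambda_k^\top(v_{k+1}-Av_k)+\nu_k^\top v_{k+1}\big]\ge0 . \tag{12}
$$

Every coordinate of $\lambda_k+\nu_k$ is at least $\frac12$. Hence $\Delta(\xi_0)=0$ forces $v_{k+1}=(Av_k)_+$ for all $k$. If also $v_0=e+49^{-m}e'$ and $m\in S_j$, Lemma 7 gives $\beta=j$.

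Conversely, take the orbit (11). Let $D_k$ be the diagonal zero-one matrix marking the positive coordinates of $Av_k$. By the contraction principle, the equations $\lambda_k=D_k(\mathbf 1+\eta A^\top\lambda_{k+1})$ have a solution in $[0,2]^d$. Put $\zeta_k=\sum_{n\ge0}\eta^n\mathbf 1^\top v_{k+n+1}$. Take $\beta=1$ if $m\in S_1$, and $\beta=0$ otherwise. This gives a point of $W$ with $\Delta=0$.

Apply Lemma 6 to $\mathcal R$, using superscripts to denote components. At the right endpoints $t=49^{-m}$, impose $Q^v=\frac67t\,(e+te')$. This fixes the $v$-component of $\xi^{(m)}$ as $e+49^{-m}e'$. Also impose

$$
\int_0^1\Big[\Phi^\zeta-(\Phi^\lambda)^\top A\big(e+\tfrac74te'\big)\Big]dt\le0 . \tag{13}
$$

Since $\int_0^1tf\,dt=\int_0^1f\,dt-\int_0^1\!\int_0^tf\,ds\,dt$, condition (13) is a relation among states at $t=1$, and rule (N) applies.

The mean of $\frac74t$ over $J_m$ is $49^{-m}$. Thus the left side of (13) equals $\sum_m\ell_m^2\Delta(\xi^{(m)})$. By (12), condition (13) holds exactly when every $\Delta(\xi^{(m)})$ vanishes. We have obtained a solvable autonomous system whose unknown $f_1=\Phi^\beta\in\mathcal X$ satisfies

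$$
\int_{J_m}f_1\,dt=j\,\ell_m^2\qquad(m\in S_j,\ j=0,1) \tag{14}
$$

in every solution.

Normalize this system, and write its equations as $R_i=0$. Relax them to $|R_i|\le Mg$ with a new unknown $g\in\mathcal X$. For large $M$, the relaxed system has the solution $f=0$, $g=1$, with constant slacks. Apply Lemma 4 to its normalization. Let the objective coefficient of $g$, nominally zero, range over $[-\delta,\delta]$.

The robust objective is $\int_0^1(\theta-\delta g)\,dt\le\frac12$. Solutions of the unrelaxed system attain $\frac12$ for every $\delta$. For $\delta=0$, the constant solution gives an affine optimal solution. This proves (i).

For $\delta>0$, every robust solution is nominally optimal and has $g=0$. It therefore satisfies (14), and Lemma 3 with $d_m=\ell_m^2$ proves (ii). □

## 7. Conclusions

For piecewise rational data satisfying (A), the robust optimal value can always be computed. The robust solutions, in contrast, can have any nonempty effectively presented trace set, already with one variable and two constraints. This universality fails for piecewise polynomial kernels, so it separates general time-dependent matrices from constant ones. Noncomputability occurs in both classes. In neither class can the explicit error bound for values be matched by a computable error bound for solutions that holds for every problem.

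The examples are highly degenerate and say nothing about typical instances. We have not minimized the horizon in Theorem 2 or the dimensions in Theorem 3. A characterization of the trace sets for constant matrices remains open.

## References

1. Bellman, R.E. *Dynamic Programming*; Princeton University Press: Princeton, NJ, USA, 1957.
2. Tyndall, W.F. A Duality Theorem for a Class of Continuous Linear Programming Problems. *J. Soc. Ind. Appl. Math.* **1965**, *13*, 644–666.
3. Levinson, N. A Class of Continuous Linear Programming Problems. *J. Math. Anal. Appl.* **1966**, *16*, 73–83.
4. Wu, H.-C. Numerical Method for Solving the Robust Continuous-Time Linear Programming Problems. *Mathematics* **2019**, *7*, 435.
5. Wu, H.-C. Robust Solutions for Uncertain Continuous-Time Linear Programming Problems with Time-Dependent Matrices. *Mathematics* **2021**, *9*, 885.
6. Pullan, M.C. Forms of Optimal Solutions for Separated Continuous Linear Programs. *SIAM J. Control Optim.* **1995**, *33*, 1952–1977.
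7. Weiss, G. A Simplex Based Algorithm to Solve Separated Continuous Linear Programs. *Math. Program.* **2008**, *115*, 151–198.
8. Shindin, E.; Weiss, G. A Simplex-Type Algorithm for Continuous Linear Programs with Constant Coefficients. arXiv:1705.04959.
9. Lee, Y.; Boche, H.; Kutyniok, G. Computability of Optimizers. arXiv:2301.06148.
10. Chernov, V.; Chernov, V. Conditions When the Problems of Linear Programming Are Algorithmically Unsolvable. arXiv:2311.06687.
11. Boche, H.; et al. On the Non-Computability of Convex Optimization Problems. In *Proceedings of the IEEE International Symposium on Information Theory*, Athens, Greece, 2024; pp. 3083–3088.
12. Fijalkow, N.; Ouaknine, J.; Pouly, A.; Sousa-Pinto, J.; Worrell, J. On the Decidability of Reachability in Linear Time-Invariant Systems. arXiv:1802.06575.
13. Gamarnik, D.; Katz, D. Stability of Skorokhod Problem Is Undecidable. arXiv:1007.1694.
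14. Dantam, M.; Pouly, A. On the Decidability of Reachability in Continuous Time Linear Time-Invariant Systems. arXiv:2006.09132.
15. Hochman, M. On the Dynamics and Recursive Properties of Multidimensional Symbolic Systems. *Invent. Math.* **2009**, *176*, 131–167.
16. Moore, C. Unpredictability and Undecidability in Dynamical Systems. *Phys. Rev. Lett.* **1990**, *64*, 2354–2357.
17. Siegelmann, H.T.; Sontag, E.D. On the Computational Power of Neural Nets. *J. Comput. Syst. Sci.* **1995**, *50*, 132–150.
18. Marchal, C. Chattering Arcs and Chattering Controls. *J. Optim. Theory Appl.* **1973**, *11*, 441–468.
19. Zelikin, M.I.; Borisov, V.F. *Theory of Chattering Control*; Birkhäuser: Boston, MA, USA, 1994.
20. Soare, R.I. *Recursively Enumerable Sets and Degrees*; Springer: Berlin, Germany, 1987.
21. Minsky, M.L. *Computation: Finite and Infinite Machines*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1967.
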